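# A Short Regret Analysis for Infinite-horizon Average-reward MDPs with General Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of He, Zhong and Yang (2024), which bounds the regret of their algorithm LOOP in average-reward Markov decision processes (AMDPs) with general function approximation. The algorithm, the complexity measure and the generality of the discrepancy function are unchanged. The original proof divides time into epochs and bounds the number of policy switches. We instead subtract a multiple of the excess empirical loss from the bias function, and observe that a switch can only increase the resulting potential. The regret then telescopes over the whole trajectory, and the only probabilistic tool is Hoeffding's martingale inequality. The argument also shows that the transferability condition is unnecessary for the two standard discrepancy functions.

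## 1 Introduction

In average-reward reinforcement learning, the agent follows a single trajectory that is never reset. An optimistic agent acts greedily with respect to an estimated bias function. While this estimate is fixed, its values along the trajectory telescope out of the regret. Each change of estimate breaks the telescoping sum, so the usual analysis proves that changes are rare.

He, Zhong and Yang (2024), henceforth HZY, carried out this plan under general function approximation. They introduced the average-reward generalized eluder coefficient (AGEC) and the algorithm LOOP, and proved a $\tilde{\mathcal O}(\sqrt T)$ regret bound (their Theorem 4.1). The longest part of their proof is the bound on the number of switches. We show that the theorem does not need it. Our contributions are as follows.

- **A Potential in Place of the Switching Bound.** A switch replaces a hypothesis of large excess loss by one of small excess loss. Suitably scaled, this drop pays for the change of bias function at that same step. This is the new idea.
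- **A Single Confidence Inequality.** Since we never show that an epoch has large expected error, we need only a lower-tail bound on the excess loss, and only on initial segments of the trajectory. This bound is standard, and we prove it in full.
- **Two Clarifications.** For the Bellman and value-targeted discrepancies, the dominance half of AGEC suffices. Also, the constant $c$ in the confidence radius of HZY must be allowed to depend on the instance.

The complete proof occupies Appendices A and B and invokes no outside result. Appendix C contains the two clarifications and is not used in the proof.

| Ingredient | HZY, Appendix D | This paper |
|---|---|---|
| Uniform concentration on initial segments | Three bounds | One, one-sided |
| Variance estimates and Freedman's inequality | Used | Not used |
| Concentration between consecutive updates | Used | Not used |
| Epochs and a bound on their number | Used | Not used |
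| Azuma–Hoeffding bound along the trajectory | One | One |

*Table 1: Ingredients of the two proofs.*

### 1.1 Related Work

**Infinite-horizon Average-reward MDPs.** Bounding the number of updates is a standard step in tabular AMDPs, from Jaksch et al. (2010) to Zamir et al. (2026), and under linear function approximation (Wei et al., 2021). Hong and Tewari (2025) avoid this step for linear MDPs by designing an algorithm whose successive value functions differ by telescoping amounts. Our argument leaves the algorithm as it is. We know of no proof of the theorem of HZY other than their own.

**Function Approximation in Finite-horizon MDPs.** AGEC builds on the generalized eluder coefficient of Zhong et al. (2022), and the completeness assumption on Chen et al. (2022). Our Lemma 5.1 is the least-squares inequality of Russo and Van Roy (2013) and Osband and Van Roy (2014), made uniform over regression targets as in Jin et al. (2021). We claim no novelty for it. Expressions of the form "value minus loss" serve as objectives in reward-biased estimation (Kumar and Becker, 1982) and in Maximize to Explore (Liu et al., 2023). Here such an expression appears only in the analysis.

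**Low-Switching Cost Algorithms.** The loss-based update rule and the counting argument of HZY were adapted from Xiong et al. (2023). Our replacement for that argument is an instance of the potential method (Tarjan, 1985), and its telescoping resembles the be-the-leader argument of Kalai and Vempala (2005). We do not reprove the logarithmic switching bound, which is not part of the regret theorem.

## 2 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\mathrm{sp}(V)=\sup V-\inf V$. The Euclidean norm is $\|\cdot\|$, and logarithms are natural.

An AMDP has a Borel state space $\mathcal S$, a finite action set $\mathcal A$, a reward function $r:\mathcal S\times\mathcal A\to[-1,1]$ and a transition kernel $\mathbb P$. The initial state $s_1$ is fixed. At step $t$ the agent chooses $a_t$, receives $r_t=r(s_t,a_t)$ and moves to $s_{t+1}\sim\mathbb P(\cdot|s_t,a_t)$. Put $\mathbb PV(s,a)=\mathbb E_{s'\sim\mathbb P(\cdot|s,a)}V(s')$.

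**Assumption 1 (Bellman optimality equation).** There are a bounded measurable $Q^*$ and a constant $J^*\in[-1,1]$ such that $J^*+Q^*=r+\mathbb PV^*$, where $V^*(s)=\max_aQ^*(s,a)$.

**Learning Objective.** The regret is $\mathrm{Reg}(T)=\sum_{t=1}^T(J^*-r_t)$.

## 3 General Function Approximation

We recall the setting of HZY. Each hypothesis $f$ in a class $\mathcal H$ determines a function $Q_f$ and a number $J_f$. A value-based hypothesis is this pair itself. A model-based hypothesis is a model $(\mathbb P_f,r_f)$, and $(Q_f,J_f)$ solves its Bellman optimality equation. In both cases $V_f(s)=\max_aQ_f(s,a)$, and the Bellman error is
$$\mathcal E(f)=Q_f+J_f-r-\mathbb PV_f .$$

**Assumption 2 (Realizability).** The class $\mathcal H$ contains the true hypothesis $f^*$, for which $(Q_{f^*},J_{f^*})=(Q^*,J^*)$.

Let $\mathcal G$ be an auxiliary class. A discrepancy function $l_{f'}(f,g,\zeta)$, possibly vector-valued, is defined for $f',f\in\mathcal H$, $g\in\mathcal H\cup\mathcal G$ and $\zeta=(s,a,r(s,a),s')$. The symbol $\mathbb E_\zeta$ averages over $s'\sim\mathbb P(\cdot|s,a)$ with all other arguments fixed.

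**Assumption 3 (Boundedness).** For all arguments, $\|l_{f'}(f,g,\zeta)\|\le C_\ell\,\mathrm{sp}(V^*)$.

**Assumption 4 (Generalized completeness).** There is a map $\mathcal P:\mathcal H\to\mathcal G$ with $\mathcal Pf^*=f^*$ such that, for all arguments,
$$l_{f'}(f,g,\zeta)-l_{f'}(f,\mathcal Pf,\zeta)=\mathbb E_\zeta\, l_{f'}(f,g,\zeta).$$

### 3.1 Average-Reward Generalized Eluder Coefficients

Given a sequence $(f_i,s_i,a_i)_{i\in[T]}$, let $\zeta_i$ be a transition from $(s_i,a_i)$, and abbreviate
$$l_i(f,g)=l_{f_i}(f,g,\zeta_i),\qquad m_i(f,g)=\mathbb E_{\zeta_i}l_i(f,g).$$
The following is Definition 3 of HZY at the scale $\epsilon=1/\sqrt T$ used in their theorem.

**Definition 1 (AGEC).** The coefficients $d_{\rm G},\kappa_{\rm G}$ are the smallest numbers for which the following hold, with constants $C_1,C_2$.

(i) *Bellman dominance:*
$$\sum_{t=1}^T\mathcal E(f_t)(s_t,a_t)\le\Big[d_{\rm G}\sum_{t=1}^T\sum_{i<t}\|m_i(f_t,f_t)\|^2\Big]^{1/2}+C_1\mathrm{sp}(V^*)\min\{d_{\rm G},T\}+\sqrt T .$$

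(ii) *Transferability:* whenever $\sum_{i<t}\|m_i(f_t,f_t)\|^2\le b$ for all $t\in[T]$,
$$\sum_{t=1}^T\|m_t(f_t,f_t)\|^2\le\kappa_{\rm G}\,b\log T+C_2\mathrm{sp}(V^*)^2\min\{\kappa_{\rm G},T\}+2 .$$

Theorem 4.1 uses these inequalities only for the sequence generated by the algorithm, and does not use minimality.

### 3.2 Scale of the Problem

Let $N=\mathcal N_{\mathcal H\cup\mathcal G}(1/T)$ be the $1/T$-covering number of $\mathcal H\cup\mathcal G$ in the uniform distance $\|\cdot\|_\infty$. We collect all scales in one constant $B\ge\max\{1,\mathrm{sp}(V^*)\}$ such that, for all arguments,
$$\begin{gathered}\|l_{f'}(f,g,\zeta)\|\le B,\qquad \mathrm{sp}(V_f)\le 2B,\\ \|l_{f'}(f,g,\zeta)-l_{f'}(\bar f,\bar g,\zeta)\|\le B\max\{\|f-\bar f\|_\infty,\|g-\bar g\|_\infty\}.\end{gathered}\tag{3.1}$$
The first bound is Assumption 3. The other two are conventions that HZY use without listing them. The span bound enters Step 2 of their Appendix D.1, and the Lipschitz bound enters the covering steps of their Lemmas D.1–D.3.

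Both conventions are automatic for the two discrepancies with which HZY run LOOP:
$$\underbrace{Q_g(s,a)+J_g-r(s,a)-V_f(s')}_{\text{Bellman}},\qquad\underbrace{(r_g+\mathbb P_gV_{f'})(s,a)-r(s,a)-V_{f'}(s')}_{\text{value-targeted}}.\tag{3.2}$$
Indeed, varying $s'$ in Assumption 3 gives $\mathrm{sp}(V_f)\le2C_\ell\,\mathrm{sp}(V^*)$. With transition distributions compared in $\ell_1$, the two Lipschitz constants are at most $3$ and $1+C_\ell\,\mathrm{sp}(V^*)$. Hence $B=(C_\ell+3)\max\{1,\mathrm{sp}(V^*)\}$ is admissible.

## 4 Local-fitted Optimization with Optimism

For the observed transitions $\zeta_i=(s_i,a_i,r_i,s_{i+1})$, define
$$\mathcal L_t(f,g)=\sum_{i=1}^t\|l_i(f,g)\|^2,\qquad\Gamma_t(f)=\mathcal L_t(f,f)-\inf_{g\in\mathcal G}\mathcal L_t(f,g).$$

> **Algorithm 1 (LOOP, due to HZY), with radius $\beta$.** For $t=1,\dots,T$:
> 1. If $t=1$ or $\Gamma_{t-1}(f_{t-1})\ge4\beta$, let $f_t$ maximize $J_f$ over $\mathcal B_t=\{f\in\mathcal H:\Gamma_{t-1}(f)\le\beta\}$. Otherwise let $f_t=f_{t-1}$.
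> 2. Play $a_t\in\arg\max_aQ_{f_t}(s_t,a)$, and observe $r_t$ and $s_{t+1}$.

As usual, maximizers are taken to exist and to be chosen measurably. If $\mathcal B_t$ is empty, any fixed hypothesis may be used.

**Theorem 4.1 (Regret).** Let Assumptions 1–4 hold, with $B$ as in (3.1). Fix $T\ge1$ and $\delta\in(0,1)$, put $\iota=\log(TN^2/\delta)$, and let $\beta\ge25B^2\iota$. With probability at least $1-2\delta$, LOOP satisfies
$$\mathrm{Reg}(T)\le R+B\kappa_{\rm G}(10\log T+C_2)+3B\sqrt{2T\log(1/\delta)}+4B,\tag{4.1}$$
where
$$R=\sqrt{10\,d_{\rm G}\beta T}+C_1\mathrm{sp}(V^*)\min\{d_{\rm G},T\}+\sqrt T.$$
In particular, with $d=\max\{1,\sqrt{d_{\rm G}},\kappa_{\rm G}\}$ and a constant $C$ depending only on $C_1,C_2$,
$$\mathrm{Reg}(T)\le C\,d\sqrt{T\beta}.\tag{4.2}$$

The theorem of HZY asserts that there is a constant $c$ such that, for all $T$ and $\delta$, the radius $\beta=c\,\mathrm{sp}(V^*)\,\iota$ gives regret $\mathcal O(\mathrm{sp}(V^*)\,d\sqrt{T\beta})$ with probability $1-5\delta$. This follows from (4.2) with
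$$c=25B^2/\mathrm{sp}(V^*),$$
which depends on neither $T$ nor $\delta$. Here $\mathrm{sp}(V^*)$ and $d$ are read as at least $1$, as they are when HZY absorb lower-order terms. The explicit bound (4.1) needs no such normalization.

Our $c$ depends on the span. Proposition C.2 shows that the statement with universal constants is false, so some such dependence is necessary. It costs nothing in regret. When $B=\mathcal O(\mathrm{sp}(V^*))$ and $\beta=25B^2\iota$, the bound (4.2) is $\mathcal O(\mathrm{sp}(V^*)\,d\sqrt{T\iota})$. The bound of HZY with a universal $c$ would be $\mathcal O(\mathrm{sp}(V^*)^{3/2}d\sqrt{T\iota})$.

## 5 Proof Overview of Regret Analysis

**Optimism and Bellman Error.** One inequality gives both optimism and a bound on the in-sample error.

**Lemma 5.1.** In the setting of Theorem 4.1, let $\delta<1/2$. With probability at least $1-\delta$, for all $0\le t\le T$, $f\in\mathcal H$ and $g\in\mathcal H\cup\mathcal G$,
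$$\mathcal L_t(f,g)-\mathcal L_t(f,\mathcal Pf)\ge\frac12\sum_{i=1}^t\|m_i(f,g)\|^2-\beta.\tag{5.1}$$

**The Potential.** Put $\lambda=B/\beta$. Define the excess loss and the potential by
$$\Delta_t(f)=\mathcal L_t(f,f)-\mathcal L_t(f,\mathcal Pf),\qquad W_t(f)=\big(V_f(s_t)-\inf V_f\big)-\lambda\,\Delta_{t-1}(f).\tag{5.2}$$
At a switch, the bias term falls by at most $2B$ and the excess loss falls by at least $2\beta$. The potential therefore does not decrease, and we can telescope $W$ across switches. Using $W$ in place of $V$ adds the drift $\lambda\|m_t(f_t,f_t)\|^2$ at each step. The sum of these drifts is exactly what transferability controls.

## 6 Conclusion

The regret bound for LOOP follows from one least-squares inequality and one telescoping sum. The gap between the thresholds $\beta$ and $4\beta$ lets each switch be paid for when it occurs, so the number of switches never enters the analysis.

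## References

- Chen, Z., Li, C. J., Yuan, A., Gu, Q. and Jordan, M. I. (2022). A general framework for sample-efficient function approximation in reinforcement learning. arXiv:2209.15634.
- He, J., Zhong, H. and Yang, Z. (2024). Sample-efficient learning of infinite-horizon average-reward MDPs with general function approximation. arXiv:2404.12648.
- Hong, K. and Tewari, A. (2025). A computationally efficient algorithm for infinite-horizon average-reward linear MDPs. arXiv:2504.11997.
- Jaksch, T., Ortner, R. and Auer, P. (2010). Near-optimal regret bounds for reinforcement learning. *JMLR* 11.
- Jin, C., Liu, Q. and Miryoosefi, S. (2021). Bellman eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. *NeurIPS*.
- Kalai, A. and Vempala, S. (2005). Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.* 71.
- Kumar, P. R. and Becker, A. (1982). A new family of optimal adaptive controllers for Markov chains. *IEEE Trans. Automat. Control* 27.
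- Liu, Z., Lu, M., Xiong, W., Zhong, H., Hu, H., Zhang, S., Zheng, S., Yang, Z. and Wang, Z. (2023). Maximize to explore: One objective function fusing estimation, planning, and exploration. arXiv:2305.18258.
- Osband, I. and Van Roy, B. (2014). Model-based reinforcement learning and the eluder dimension. arXiv:1406.1853.
- Russo, D. and Van Roy, B. (2013). Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*.
- Tarjan, R. E. (1985). Amortized computational complexity. *SIAM J. Algebraic Discrete Methods* 6.
- Wei, C.-Y., Jafarnia-Jahromi, M., Luo, H. and Jain, R. (2021). Learning infinite-horizon average-reward MDPs with linear function approximation. *AISTATS*.
- Xiong, N., Wang, Z. and Yang, Z. (2023). A general framework for sequential decision-making under adaptivity constraints. arXiv:2306.14468.
- Zamir, G., Zurek, M. and Chen, Y. (2026). Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926.
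- Zhong, H., Xiong, W., Zheng, S., Wang, L., Wang, Z., Yang, Z. and Zhang, T. (2022). GEC: A unified framework for interactive decision making in MDP, POMDP, and beyond. arXiv:2211.01962.

## Appendix A. Proof of Main Results for LOOP

We may assume $\delta<1/2$, since otherwise there is nothing to prove. Then $\iota>2/3$ and $\beta\ge2B^2$.

Let $\mathscr F_i$ be the history up to and including $(f_i,s_i,a_i)$, and put $\xi_i(f)=l_i(f,\mathcal Pf)$. Assumption 4 and its special case $g=\mathcal Pf$ give
$$l_i(f,g)=m_i(f,g)+\xi_i(f),\qquad\mathbb E[\xi_i(f)\mid\mathscr F_i]=0.\tag{A.1}$$
Here $m_i(f,g)$ is $\mathscr F_i$-measurable, and all three vectors have norm at most $B$.

### A.1 Proof of Theorem 4.1

Write $e_t=\mathcal E(f_t)(s_t,a_t)$, $m_t=m_t(f_t,f_t)$ and $\xi_t=\xi_t(f_t)$. Since $f_t$ is $\mathscr F_t$-measurable, the variables
$$D_t=\mathbb PV_{f_t}(s_t,a_t)-V_{f_t}(s_{t+1})+2\lambda\langle m_t,\xi_t\rangle$$
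are martingale differences. They satisfy $|D_t|\le2B+2\lambda B^2\le3B$. By Lemmas 5.1 and B.1, with probability at least $1-2\delta$, both (5.1) and
$$\sum_{t=1}^TD_t\le3B\sqrt{2T\log(1/\delta)}$$
hold. The rest of the proof is deterministic on this event.

**Step 1: Optimism and in-sample error.** We have $\mathcal Pf\in\mathcal G$, and (5.1) gives $\mathcal L_t(f,g)\ge\mathcal L_t(f,\mathcal Pf)-\beta$ for every $g\in\mathcal G$. Hence
$$\Delta_t(f)\le\Gamma_t(f)\le\Delta_t(f)+\beta.\tag{A.2}$$
Since $\Delta_t(f^*)=0$, every confidence set contains $f^*$. Thus $J_{f_t}\ge J^*$ for all $t$.

Both branches of the algorithm ensure $\Gamma_{t-1}(f_t)\le4\beta$. Taking $f=g=f_t$ in (5.1) and using (A.2), we get
$$\sum_{i<t}\|m_i(f_t,f_t)\|^2\le2\Delta_{t-1}(f_t)+2\beta\le10\beta.\tag{A.3}$$

**Step 2: A switch does not decrease the potential.** We claim that
$$W_t(f_{t-1})\le W_t(f_t)\qquad(2\le t\le T).\tag{A.4}$$
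Without an update at time $t$, this is an equality. At an update, $\Gamma_{t-1}(f_{t-1})\ge4\beta$ and $\Gamma_{t-1}(f_t)\le\beta$. By (A.2), $\Delta_{t-1}(f_{t-1})\ge3\beta$ and $\Delta_{t-1}(f_t)\le\beta$. The bias term in (5.2) lies in $[0,2B]$, so
$$W_t(f_t)-W_t(f_{t-1})\ge-2B+2\lambda\beta=0.$$

**Step 3: Telescoping.** The greedy choice of $a_t$ and (A.1) give, respectively,
$$J_{f_t}-r_t=e_t+\mathbb PV_{f_t}(s_t,a_t)-V_{f_t}(s_t),\qquad\Delta_t(f_t)-\Delta_{t-1}(f_t)=\|m_t\|^2+2\langle m_t,\xi_t\rangle.$$
Together they yield the identity
$$J_{f_t}-r_t=e_t+\lambda\|m_t\|^2+D_t+\big[W_{t+1}(f_t)-W_t(f_t)\big].$$
By (A.4), the brackets sum to at most $W_{T+1}(f_T)-W_1(f_1)$. This is at most $3B$, because $W_1(f_1)\ge0$ and (5.1) gives $\Delta_T(f_T)\ge-\beta$. By optimism,
$$\mathrm{Reg}(T)\le\sum_{t=1}^T\big(e_t+\lambda\|m_t\|^2\big)+3B\sqrt{2T\log(1/\delta)}+3B.\tag{A.5}$$

Now insert (A.3) into Definition 1. Part (i) gives $\sum_te_t\le R$. Part (ii), with $b=10\beta$, gives
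$$\lambda\sum_{t=1}^T\|m_t\|^2\le\frac B\beta\big(10\kappa_{\rm G}\beta\log T+C_2B^2\kappa_{\rm G}+2\big)\le B\kappa_{\rm G}(10\log T+C_2)+B.$$
This proves (4.1). The bound (4.2) follows from $1\le B\le\sqrt\beta$, $B^2\log(1/\delta)\le\beta$, $\min\{d_{\rm G},T\}\le\sqrt{d_{\rm G}T}$ and $\log T\le\sqrt T$. $\square$

### A.2 Proof of Lemma 5.1

Fix $(f,g)$ and omit these arguments from $l_i,m_i,\xi_i$. By (A.1),
$$Z_i:=\|l_i\|^2-\|\xi_i\|^2-\tfrac12\|m_i\|^2=\tfrac12\|m_i\|^2+2\langle m_i,\xi_i\rangle=2\langle m_i,l_i\rangle-\tfrac32\|m_i\|^2.$$
Inequality (5.1) says that $\sum_{i\le t}Z_i\ge-\beta$, which is trivial for $t=0$. For fixed $t\in[T]$, apply Lemma B.1 with $Y_i=-2\langle m_i,\xi_i\rangle$, $b_i=2B\|m_i\|$, $\eta=1/(4B^2)$ and $x=\iota$. Except with probability $\delta/(TN^2)$,
$$\sum_{i\le t}Z_i\ge-4B^2\iota.\tag{A.6}$$

A $1/T$-cover partitions $\mathcal H\times(\mathcal H\cup\mathcal G)$ into at most $N^2$ nonempty cells, each of diameter at most $2/T$ in both coordinates. Fix one representative in each cell. With probability at least $1-\delta$, (A.6) holds for all representatives and all $t\in[T]$.

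By (3.1), replacing a pair by its representative moves $l_i$, and hence $m_i$, by at most $2B/T$. The last expression for $Z_i$ then changes by at most $(4B+3B)\cdot2B/T=14B^2/T$. Since $\iota>2/3$, every pair satisfies
$$\sum_{i\le t}Z_i\ge-B^2(4\iota+14)\ge-25B^2\iota\ge-\beta.\qquad\square$$

## Appendix B. Technical Lemma

**Lemma B.1 (Azuma–Hoeffding).** Let $Y_i$ be $\mathscr F_{i+1}$-measurable with $\mathbb E[Y_i\mid\mathscr F_i]=0$ and $|Y_i|\le b_i$, where $b_i$ is $\mathscr F_i$-measurable. For fixed $t$ and $\eta,x>0$, with probability at least $1-e^{-x}$,
$$\sum_{i\le t}Y_i\le\frac\eta2\sum_{i\le t}b_i^2+\frac x\eta.$$
If every $b_i$ equals a constant $b>0$, the best choice of $\eta$ makes the right side $b\sqrt{2tx}$.

*Proof.* Convexity gives $\mathbb E[e^{\eta Y_i}\mid\mathscr F_i]\le\cosh(\eta b_i)\le e^{\eta^2b_i^2/2}$. Hence $\exp\sum_{i\le t}(\eta Y_i-\eta^2b_i^2/2)$ has expectation at most $1$. Apply Markov's inequality. $\square$

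## Appendix C. Supplementary Discussions

### C.1 Regret without Transferability

Both discrepancies in (3.2) satisfy
$$\mathbb E_\zeta\,l_f(f,f,\zeta)=\mathcal E(f)(s,a).\tag{C.1}$$
In this case the drift of the potential can be absorbed into the Bellman error. We need dominance for arbitrary sequences, which is the form that eluder and elliptical-potential arguments provide.

**Proposition C.1.** In the setting of Theorem 4.1, suppose that (C.1) holds and that Definition 1(i) holds for every sequence in $(\mathcal H\times\mathcal S\times\mathcal A)^T$. Then, without Definition 1(ii), with probability at least $1-2\delta$,
$$\mathrm{Reg}(T)\le2R+3B\sqrt{2T\log(1/\delta)}+3B.$$

*Proof.* The proofs of (A.3) and (A.5) did not use Definition 1. By (C.1), $m_t=e_t$ and $\lambda|e_t|\le B^2/\beta\le1$. Thus
$$e_t+\lambda\|m_t\|^2\le e_t+|e_t|=2\max\{e_t,0\}.$$
Keep, in order, the triples $(f_t,s_t,a_t)$ with $e_t>0$. Deleting the others preserves (A.3). Restore the length to $T$ by appending triples with hypothesis $f^*$. These have zero Bellman error, and they have zero in-sample error because $\mathcal Pf^*=f^*$. Dominance for the new sequence gives $\sum_t\max\{e_t,0\}\le R$. Substitute this into (A.5). $\square$

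### C.2 The Radius Must Be Quadratic in the Span

**Proposition C.2.** For every $H\ge2$ there is an instance satisfying Assumptions 1–4 and (3.1), with $\mathrm{sp}(V^*)=H$, $C_\ell=2$, $B=2H$ and $|\mathcal H\cup\mathcal G|=2$, such that for every $T\ge3$:

- the inequalities of Definition 1 hold with $d_{\rm G}=\kappa_{\rm G}=1$;
- LOOP with any radius $0<\beta\le H^2/16$ has $\mathrm{Reg}(T)=T$ with probability at least $1/2$.

*Proof.* There are three states $s_1,x,y$ and two actions, *stay* and *try*. In the true model $f^*$, the state $s_1$ leads to $x$ or $y$ with equal probability. The state $y$ is absorbing with reward $1$, and all other rewards are $0$. At $x$, *stay* remains at $x$, while *try* moves to $y$ with probability $1/H$ and otherwise remains. Then $J^*=1$, and $V^*$ takes the values $H/2-1,\,0,\,H$ at $s_1,x,y$.

In a second model $f^\circ$, every transition leads to $x$. Its reward $r^\circ$ is $-1$ at $(x,\textit{try})$ and $0$ elsewhere. Thus $J_{f^\circ}=0$, $V_{f^\circ}=0$ and $Q_{f^\circ}=r^\circ$.

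Take $\mathcal H=\mathcal G=\{f^*,f^\circ\}$, the value-targeted discrepancy, and $\mathcal P\equiv f^*$. Assumptions 1, 2 and 4 are immediate. The discrepancy, and its change between the two models, are at most $H+1$ in absolute value. The two models are at distance at least $1$. This gives Assumption 3 and (3.1).

Dominance holds because $\mathcal E(f^*)=0$ and $\mathcal E(f^\circ)=r^\circ-r$ takes values in $\{0,-1\}$. In transferability, only times with $f_t=f^\circ$ contribute. The in-sample bound at the last such time bounds all earlier contributions by $b$, and the last contribution is at most $1$. Since $b+1\le b\log T+2$, the value $\kappa_{\rm G}=1$ is admissible.

LOOP starts with $f_1=f^*$. With probability $1/2$ we have $s_2=x$. In that case $\Gamma_1(f^*)=H^2/4\ge4\beta$ and $\Gamma_1(f^\circ)=0$, so the algorithm switches to $f^\circ$ and plays *stay*. All later discrepancies vanish. It therefore never switches again and collects no reward. $\square$

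To apply this, fix any universal $c>0$, and take $\delta=1/20$ and $T=H^4$ for a large integer $H$. The radius $cH\iota\le cH\log(80H^4)$ is then below $H^2/16$, so the regret equals $H^4$ with probability at least $1/2$. A bound $\mathcal O(Hd\sqrt{T\beta})$ with a universal implied constant would give $\mathcal O(H^{7/2}\sqrt{\log H})$ with probability at least $3/4$, a contradiction. The constants in the theorem of HZY therefore cannot all be universal, and the order $\mathrm{sp}(V^*)^2$ of the radius in Theorem 4.1 cannot be reduced.
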